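# Stabilizing Deep RNN Gradients up to Radius 1/√2

Claude

*Autonomous unpublished manuscript*

## Abstract

The Local Stability Condition of Herranz-Celotti and Rouat gives a radius of one half to the time and depth derivatives of a deep recurrent network, with a bound on the variance of the parameter update that is linear in the sequence length. This paper improves both the radius and the bound. With random recurrent weights, it is the *squares* of the time and depth gains that must sum to less than one, so equal gains can approach $1/\sqrt2$. For smooth bounded cells with random orthogonal recurrent weights, the variance is then bounded by a constant for every length and every depth, at a fixed, sufficiently large width. No assumption is made on the correlations between derivatives. A second theorem uses the radii in place of operator norms, and covers ReLU activations and Gaussian weights. It holds with high probability for lengths and depths almost exponential in the width. The threshold is sharp in both theorems. For arbitrary cells, derivatives of norm one half also give a constant bound, and there one half cannot be raised.

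## I. Introduction

In a deep recurrent network ($d$-RNN) of length $T$ and depth $L$, the gradient is a sum over exponentially many paths in a grid. Herranz-Celotti and Rouat [1] address this with the Local Stability Condition (LSC). Their main theorem bounds the variance of the parameter update by a multiple of $\frac1T\binom{T+L+2}{T}$ when the transition derivatives have expected radius $1$, and by a multiple of $T$ when they have expected radius $1/2$. The same explosion of paths occurs in multidimensional recurrent networks, where it is prevented by normalizing the transitions at each node [2, 3]. These arguments add norms, as if all paths were aligned.

Turkoglu et al. [4] observed that two contributions of equal size combine with a factor $2$ when aligned and $\sqrt2$ when uncorrelated. They also noted that weight sharing makes the actual correlation hard to determine. Mean-field theory [5, 6] suggests the uncorrelated answer at initialization, but its rigorous form [7] sends the width $n$ to infinity with $T$ and $L$ fixed. The finite-width analysis of [8] treats one recurrent layer, with width polynomial in the length. The order of limits matters: in critical linear recurrences, the infinite-width prediction already fails at lengths of order $\sqrt n$ [9, 10].

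Thus the value $1/\sqrt2$ was foreseeable. What we add, for the first time to our knowledge, is a proof that it is the threshold for nonlinear networks of finite width and shared weights, uniformly in time and depth. The contributions are as follows:

- We bound the update variance by a constant, for all $T$ and $L$, under a quadratic stability condition, Sec. II-B;
- We prove a version in terms of radii, in which individual derivatives need not be contractions, Sec. II-C;
- We locate the usual initializations relative to the threshold, Sec. II-D;
- We show that the threshold is sharp, and that radii give no such control without further hypotheses, Sec. III.

## II. How large can the derivatives of a stable deep RNN be?

### A. Model and Notation

For $1\le t\le T$ and $1\le l\le L$, consider

$$
h_{t,l}=g_l(h_{t-1,l},\,z_{t,l}),\qquad z_{t,l}=W_lh_{t-1,l}+U_lh_{t-1,l-1}. \tag{1}
$$

All vectors lie in $\mathbb R^n$, the data are $h_{t,0}$, and $h_{0,l}=0$ for $l\geq1$. The cells $g_l$ are differentiable unless stated otherwise. Taking $W_l=0$ and $U_l$ a nonzero multiple of the identity gives the general network of [1].

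We write $|\cdot|$ for the Euclidean norm, $|x|_n=|x|/\sqrt n$, and $\|M\|$ for the operator norm of a matrix. The vector $\theta_l\in\mathbb R^{m_l}$ collects the trainable parameters of $g_l,W_l,U_l$. Its update is

$$
\Delta\theta_l=-\frac{\eta}{T}\,\nabla_{\theta_l}\sum_{t=1}^T\mathcal L_t(h_{t,L}),\qquad\text{where } |\nabla\mathcal L_t|\le c_o .
$$

By $\operatorname{Var}\Delta\theta_l$ we mean the variance of an element of $\Delta\theta_l$, averaged over the elements. Let $\partial^+h_{t,l}/\partial\theta_l$ be the derivative with the previous states held fixed, and put

$$
c_\theta^2=\max_t\ \frac1{m_l}\,\mathbb E\,\|\partial^+h_{t,l}/\partial\theta_l\|_F^2 .
$$

Analogous constants appear in [1]. For a tanh network with $|h_{t,0}|_n\le1$, we have $c_\theta\le1$.

### B. The Quadratic Local Stability Condition

Assume that the layers $(g_l,W_l,U_l)$ are independent of one another and of the data, and that the following hold.

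**(A1)** $W_l=aO_l$, where $a\geq0$ and $O_l$ is a uniform (Haar) orthogonal matrix independent of $(g_l,U_l)$. Also, $\mathbb E|U_lx|^2\le b^2|x|^2$ for every fixed $x$.

**(A2)** Everywhere, $\|\partial_hg_l\|\le\lambda$ and $\|\partial_zg_l\|\le1$, and $r:=\lambda+a<1$.

**(A3)** (Needed only if $a>0$.) Almost surely $|h_{t,l}|\le R$ for $l\ge1$. Between $(h,z)$ and $(h',z')$, each of $\partial_hg_l$ and $\partial_zg_l$ changes by at most $K(|h-h'|+|z-z'|)$ in operator norm.

We call $a^2+b^2<(1-\lambda)^2$ the *Quadratic LSC*. The following is proved in App. B.

**Theorem 1 (Quadratic LSC, for all lengths and depths).** *Under (A1)–(A3), for all $n,T,L$ and $l\le L$,*

$$
\operatorname{Var}\Delta\theta_l\ \le\ \Big(\frac{\eta\,c_oc_\theta}{1-r}\Big)^2\kappa^{L-l},\qquad 
\kappa=\frac{(1+\varepsilon_n)\,b^2}{(1-\lambda)^2-a^2},
$$

*where*

$$
\varepsilon_n=\frac{2a}{1-r}\ \inf_{k\ge1}\Big\{\sqrt{2k/n}+(1+4KRk)\,r^{k-1}\Big\},
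$$

*with $k$ ranging over the integers. In particular, under the Quadratic LSC there is $C=C(\lambda,a,b)$ such that $\kappa<1$ whenever $n\ge C\log(2+KR)$.*

The width requirement involves neither $T$ nor $L$. For $\lambda=0$ and $a=b$, the Quadratic LSC reads $a<1/\sqrt2$.

When $a=0$ we have $\varepsilon_n=0$, and the proof reduces to an elementary geometric series. This case replaces the linear bound of [1] by a constant.

**Corollary 1 (Arbitrary cells).** *Let $h_{t,l}=g_h(h_{t-1,l},h_{t-1,l-1},\theta_l)$, with any distribution of parameters and data, and with true or surrogate derivatives. Suppose the time and depth derivatives have norms at most $\lambda<1$ and $b\le1-\lambda$. Then*

$$\operatorname{Var}\Delta\theta_l\le \frac{(\eta c_oc_\theta)^2}{(1-\lambda)^2}\quad\text{for all }T,L.$$

*For norms $1/2$, the bound is $4\eta^2c_o^2c_\theta^2$.*

The corollary assumes bounds on norms, where [1] speaks of radii. Sec. III-B shows that some such change is necessary.

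### C. For random weights, the radii suffice

Assumption (A2) uses the worst-case slope of the cell, and (A3) excludes ReLU. Both restrictions can be lifted for the standard network

$$
h_{t,l}=\phi(W_lh_{t-1,l}+U_lh_{t-1,l-1}+\beta_l). \tag{2}
$$

Here $a,b,\sigma>0$ and $\beta_l\sim N(0,\sigma^2I)$. Each of $W_l/a$ and $U_l/b$ is either Haar orthogonal or has i.i.d. $N(0,1/n)$ entries. All these are independent, and $\theta_l=(W_l,U_l,\beta_l)$. The inputs are any fixed sequence with $|h_{t,0}|_n\le B$.

The activation acts coordinatewise and satisfies three conditions:

- $\phi$ is 1-Lipschitz;
- $\phi'$ is $K$-Lipschitz on each of the intervals cut out by finitely many *kinks*, at which we use the right derivative;
- $\phi'(x)^2+\phi'(-x)^2$ is nonincreasing in $x>0$, up to a null set.

The identity, ReLU, leaky ReLU, tanh and the sigmoid all qualify.

With $Z\sim N(0,1)$, put $P(s)=(\mathbb E\phi(sZ)^2)^{1/2}$ and $\chi(s)=\mathbb E\phi'(sZ)^2$. The usual variance recursion [5] is

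$$
s_{t,l}^2=a^2p_{t-1,l}^2+b^2p_{t-1,l-1}^2+\sigma^2,\qquad p_{t,l}=P(s_{t,l}),
$$

with $p_{t,0}=|h_{t,0}|_n$ and $p_{0,l}=0$ for $l\geq1$. Define the *radii*

$$
\rho_{\rm time}(t,l)=a\sqrt{\chi(s_{t,l})},\qquad \rho_{\rm depth}(t,l)=b\sqrt{\chi(s_{t,l})}.
$$

They are the large-width values of $(n\times\text{entry variance})^{1/2}$ for the two transition derivatives. This is the formula by which [1] evaluates the radius under Glorot and He initialization. The following is proved in App. C.

**Theorem 2 (Quadratic LSC, with radii).** *Let $0<\rho<\rho'<1$. There are $n_0$ and $C$, depending only on $\phi,a,b,\sigma,B,\rho,\rho'$, with the following property. If $n\ge n_0$ and*

$$
\rho_{\rm time}(t,l)^2+\rho_{\rm depth}(t,l)^2\le\rho^2\quad\text{for all }t,l,
$$

*then with probability at least $1-TL\exp(-n/\log^3n)$, every column of every Jacobian $\partial h_{t+j,l'}/\partial h_{t,l}$ with $l\ge1$ has norm at most $2\rho'^{\,j}$, and*

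$$
\frac1{m_l}|\Delta\theta_l|^2\le C\eta^2c_o^2\,\rho'^{\,2(L-l)}\quad\text{for all }l .
$$

### D. Conventional initializations need a doubled fan-in

Consider a tanh network with orthogonal $W_l$, and let $U_l$ have i.i.d. centred entries of variance $b^2/n$. Theorem 1 applies with $\lambda=0$, $K=1$ and $R=\sqrt n$, so $\varepsilon_n=O(\sqrt{\log n/n})$.

The bound is usable at practical widths. For $n=1300$ and $a=b=0.6$, the choice $k=27$ gives $\varepsilon_n<0.64$ and $\kappa<0.93$. Adding norms would give a factor $b^2/(1-a)^2=2.25$ per layer.

In Theorem 2, $\chi=1$ for linear networks and $\chi=1/2$ for ReLU. With $a=b$, every entry variance below $1/(2n)$, respectively $2/(2n)$, is therefore stable. These are the Glorot [11] and He [12] values for a layer of width $2n$, which counts the recurrent and feed-forward inputs together. They are twice the variances allowed by radius $1/2$.

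## III. Sharpness

### A. Gradients explode beyond the threshold

Take $g_l(h,z)=\lambda h+z+\beta_l$ at $\beta_l=0$, with zero inputs and $\lambda+a<1$. Let $W_l$ and $U_l$ be $a$ and $b>0$ times independent Haar matrices. Let $\theta_1=\beta_1$ and $\mathcal L_t(h)=\langle e_1,h\rangle$. This network satisfies (A1)–(A3) with $K=R=0$. The following is proved in App. D.

**Proposition 1 (Sharpness).** *Let $\kappa_\infty=b^2/((1-\lambda)^2-a^2)$. There are numbers $\kappa_n\to\kappa_\infty$ such that, for all $L\ge2$,*

$$
\lim_{T\to\infty}\operatorname{Var}\Delta\theta_1=\frac{\eta^2}{nb^2}\,\kappa_n^L .
$$

*If $\kappa_\infty>1$, there are $c,C>0$ such that $|\Delta\theta_1|\ge\eta e^{cL}$ with probability at least $1-e^{-cL}$, whenever $n,L\ge C$ and $T\ge C^L$.*

So the threshold and the rate $\kappa$ in Theorem 1 are both asymptotically exact. The case $a=0$ shows that the range of Corollary 1 cannot be enlarged.

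For $\lambda=0$, this gradient is also that of a tanh network at rest, and that of (2) with $\phi$ the identity and any biases. Taking $L=\lceil\log^2n\rceil$ and $T=\lceil C^L\rceil$ shows that Theorem 2 cannot be extended to any common radius in $(1/\sqrt2,1)$.

### B. Without further hypotheses, radii do not bound the gradient

Consider one layer of width two, with input $x$ and cell

$$
g_h(h,x,\beta)=\begin{pmatrix}1/2&1+\cos(x_1/2)\\ 1-\cos(x_1/2)&1/2\end{pmatrix}h+\tfrac12\sin x+\beta .
$$

Let $\beta=0$, and let $x$ alternate between $(0,0)$ and $(2\pi,0)$. All states vanish. The depth derivative is $I/2$, and the time derivative alternates between $\left(\begin{smallmatrix}1/2&2\\0&1/2\end{smallmatrix}\right)$ and its transpose. Every spectral radius equals $1/2$. The derivatives are deterministic, so the decaying covariance assumption of [1] holds.

A product of $j$ consecutive time derivatives is nonnegative and has an entry at least $2^j$. With the loss $\pm(h_1+h_2)$ and one fair random sign, the update variance is therefore at least $\eta^24^{T-1}/(2T^2)$.

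The theorem of [1] thus needs an additional hypothesis. Its proof picks a norm close to the spectral radius, but that norm depends on the matrix. Corollary 1 supplies the missing hypothesis through a common norm, and Theorem 2 through randomness.

## IV. Discussion and Conclusions

There are two stability thresholds for a $d$-RNN. For arbitrary cells the gains add, and the balanced threshold is $1/2$. For random recurrent weights their squares add, and it is $1/\sqrt2$. Below either threshold, the bound on the update grows with neither length nor depth.

The larger threshold concerns initialization, and we make no claim about trained weights or final accuracy. Theorem 2 is a high-probability bound rather than a bound on the variance, and its minimal width is not explicit. Gated cells such as the LSTM are covered only when they meet the stated norm bounds. A version of Theorem 2 for such cells remains open.

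# Appendix

## A. Collecting the known tools

A *run* is a computation that accesses some random matrices only through products $Mx$, in a fixed order. Each *query* $x$ is a measurable function of the earlier answers and of side information independent of the matrices. The next lemma is the standard conditioning argument [13, 14].

**Lemma 1 (Adaptive products).** *Let the matrices be independent, each Haar orthogonal or with i.i.d. $N(0,1/n)$ entries, and each queried at most $d\le n$ times. On an enlarged probability space, each matrix $M$ has orthonormal vectors $q_1,\dots,q_d$ whose span contains its queries, and standard Gaussian vectors $G_1,\dots,G_d$, such that:*

- *all the $G_j$, over all matrices, are independent of one another and of the side information;*
- *in the Gaussian case, $Mq_j=G_j/\sqrt n$;*
- *in the Haar case, $(Mq_j)_j$ is the Gram–Schmidt orthonormalization of $(G_j)_j$.*

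*Proof.* Orthonormalize the queries as they arrive. If a query adds no direction, query an arbitrary new direction, and pad to $d$ queries at the end.

By rotational invariance, given the past, the restriction of $M$ to the complement of $q_1,\dots,q_{j-1}$ is again Gaussian, or is a uniform isometry onto the complement of the earlier answers. In the first case put $G_j=\sqrt n\,Mq_j$. In the second, multiply $Mq_j$ by an independent chi variable with $n-j+1$ degrees of freedom, and add an independent standard Gaussian vector in the span of the earlier answers. In both cases $G_j$ is standard Gaussian given the past. QED

In particular, all answers from $M$ lie in the span of the $G_j$. The orthogonal projection $\Pi$ onto this span satisfies

$$
\mathbb E|\Pi y|^2\le\frac dn|y|^2\quad\text{for every fixed }y. \tag{3}
$$

For $d>n$, the same statements about $\Pi$ hold with $\Pi=I$.

We also use four classical facts.

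- The singular values of an $n\times d$ standard Gaussian matrix, $d\le n$, lie within $\sqrt d+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$ [15].
- (Bernstein [15].) An average of $n$ i.i.d. variables of sub-exponential norm at most $M$ is within $\xi$ of its mean with probability at least $1-2e^{-c(\xi,M)n}$.
- (Gaussian Poincaré.) $\operatorname{Var}f(Z)\le\mathbb Ef'(Z)^2$ for Lipschitz $f$.
- (Chebyshev's association inequality.) A nondecreasing and a nonincreasing function of one real random variable have nonpositive covariance.

## B. Bounding the variance for all lengths and depths

The main task is to show that the time and depth contributions are nearly orthogonal, although the same matrix $O_l$ has been used arbitrarily often. A contracting layer is well approximated by a copy restarted $k$ steps earlier, an idea used in [16]. The restarted copy queries $O_l$ only $2k$ times, so (3) applies to it.

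In this appendix, $\|v\|^2=\sum_{t=1}^T|v_t|^2$ for a sequence of vectors $v$.

**Lemma 2 (Gain of one layer).** *Fix a cell $g$ and sequences $x,y$. Let $O$ be Haar orthogonal, let $h_0=v_0=0$, and define*

$$
h_t=g(h_{t-1},\,aOh_{t-1}+x_t),\qquad w_t=aOv_{t-1}+y_t,\qquad v_t=A_tv_{t-1}+D_tw_t ,
$$

*where $A_t=\partial_hg$ and $D_t=\partial_zg$ are evaluated at step $t$. Under (A2) and (A3),*

$$
\big((1-\lambda)^2-a^2\big)\,\mathbb E\|v\|^2\le(1+\varepsilon_n)\|y\|^2 .
$$

*Proof.* For every $O$ we have $(1-\lambda)\|v\|\le\|w\|\le a\|v\|+\|y\|$. Hence

$$
\|v\|\le\frac{\|y\|}{1-r},\qquad \|w\|\le\frac{\|y\|}{1-r}. \tag{4}
$$

This settles the case $a=0$. For $a>0$, expanding $\|w\|^2$ gives

$$
\big((1-\lambda)^2-a^2\big)\|v\|^2\le\|y\|^2+2a\sum_{t<T}\langle Ov_t,y_{t+1}\rangle . \tag{5}
$$

*Restarting.* Fix $k\ge1$. For $t\le k$ put $\hat v_t=v_t$. For $t>k$, restart both recursions from zero at time $s=t-k$. Mark the restarted quantities with tildes, and put $\hat v_t=\tilde v_t$.

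The state update is $r$-Lipschitz, so $|h_{s+j}-\tilde h_{s+j}|\le r^jR$. By (A3), both $\|A_{s+j}-\tilde A_{s+j}\|$ and $\|D_{s+j}-\tilde D_{s+j}\|$ are at most $2KRr^{j-1}$. The differences $\Delta_j=v_{s+j}-\tilde v_{s+j}$ satisfy $\Delta_0=v_s$ and

$$
\Delta_j=(\tilde A+a\tilde DO)\Delta_{j-1}+(A-\tilde A)v_{s+j-1}+(D-\tilde D)w_{s+j},
$$

where the derivatives are taken at time $s+j$. Since $\|\tilde A+a\tilde DO\|\le r$,

$$
|v_t-\hat v_t|\le r^k|v_{t-k}|+2KRr^{k-1}\sum_{j=1}^k\big(|v_{t-k+j-1}|+|w_{t-k+j}|\big).
$$

Taking the $\ell^2$ norm in $t$ and using (4),

$$
\|v-\hat v\|\le(1+4KRk)\,r^{k-1}\frac{\|y\|}{1-r}. \tag{6}
$$

*The cross term.* For each $t$, a run with at most $2k$ nonzero queries computes $O\hat v_t$. Let $\Pi_t$ be its projection from (3). The extra randomness of Lemma 1 can be drawn separately for each $t$. Since $\Pi_tO\hat v_t=O\hat v_t$,

$$
\langle Ov_t,y_{t+1}\rangle=\langle Ov_t,\Pi_ty_{t+1}\rangle+\langle O(v_t-\hat v_t),(I-\Pi_t)y_{t+1}\rangle .
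$$

Sum over $t$, take expectations, and apply Cauchy–Schwarz with (3), (4) and (6):

$$
\mathbb E\sum_{t<T}\langle Ov_t,y_{t+1}\rangle\le\Big(\sqrt{2k/n}+(1+4KRk)r^{k-1}\Big)\frac{\|y\|^2}{1-r}.
$$

Insert this in (5) and optimize over $k$. QED

*Proof of Theorem 1.* Fix an element $\theta_{l,i}$. Let $v^{(l')}_t=\partial h_{t,l'}/\partial\theta_{l,i}$ and $f^{(i)}_t=\partial^+h_{t,l}/\partial\theta_{l,i}$. In layer $l$ we have $|v^{(l)}_t|\le r|v^{(l)}_{t-1}|+|f^{(i)}_t|$, so $\|v^{(l)}\|\le\|f^{(i)}\|/(1-r)$.

For $l'>l$, condition on the data, the lower layers and $(g_{l'},U_{l'})$. The matrix $O_{l'}$ remains Haar, and Lemma 2 applies with

$$x_t=U_{l'}h_{t-1,l'-1},\qquad y_t=U_{l'}v^{(l'-1)}_{t-1}.$$

Since $U_{l'}$ is independent of $v^{(l'-1)}$, (A1) gives $\mathbb E\|y\|^2\le b^2\,\mathbb E\|v^{(l'-1)}\|^2$. Therefore

$$\mathbb E\|v^{(l')}\|^2\le\kappa\,\mathbb E\|v^{(l'-1)}\|^2 .$$

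By Cauchy–Schwarz, $|\Delta\theta_{l,i}|^2\le\eta^2c_o^2\|v^{(L)}\|^2/T$. Also $\sum_i\mathbb E\|f^{(i)}\|^2\le Tm_lc_\theta^2$. Averaging over $i$ proves the bound for the second moment, and hence for the variance.

For the last assertion, take $k=\lceil C'\log(2+KR)\rceil$. The second term in $\varepsilon_n$ is as small as we wish when $C'$ is large. The first is then as small as we wish when $C$ is large. QED

*Proof of Corollary 1.* In the same notation, $\|v^{(l)}\|\le\|f^{(i)}\|/(1-\lambda)$ and $(1-\lambda)\|v^{(l')}\|\le b\|v^{(l'-1)}\|$ hold for every realization. Thus $\|v^{(L)}\|\le\|f^{(i)}\|/(1-\lambda)$, and we conclude as above. QED

## C. Bounding the gradient from the radii

A single step need no longer contract. We build reference trajectories that query each matrix $O(\log n)$ times, and show that near them the whole stack contracts over $O(\log n)$ steps. We then show that the true trajectory never leaves their neighbourhood.

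Constants depend only on the parameters listed in Theorem 2, and $n$ is large. Put $\gamma=\sqrt{a^2+b^2}$ and fix $\rho<\rho_1<\rho_2<\rho'$. The hypothesis reads $\gamma^2\chi(s_{t,l})\le\rho^2$. Pre-activations $z$ now include the bias.

### Step 1: Deterministic preparation

Restrict $x\mapsto\phi(sx)-\phi(0)$ to each half-line, extend it to an odd function, and apply the Poincaré inequality. Averaging the two results gives $P(s)\le|\phi(0)|+s\sqrt{\chi(s)}$. Hence

$$p_{t,l}\le|\phi(0)|+\sigma+\rho\max(p_{t-1,l},p_{t-1,l-1}).$$

It follows that $p_{t,l}\le\bar p:=\max\{B,(|\phi(0)|+\sigma)/(1-\rho)\}$ and $\sigma\le s_{t,l}\le\bar s:=\sigma+\gamma\bar p$. Let $S=[\sigma/2,2\bar s]$.

For a large constant $N$, define

$$
\psi(x)=\frac1N+\sup_y\big(\phi'(y)^2-N|x-y|\big),\qquad 
\hat\chi(s)=\max\{\mathbb E\psi(sZ),\ \mathbb EZ^2\psi(sZ)\}.
$$

The function $\psi$ is $N$-Lipschitz and at most $2$, and

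$$
\phi'(y)^2\le\psi(x)\quad\text{whenever }|x-y|\le N^{-2}. \tag{7}
$$

As $N\to\infty$, $\psi$ decreases to $\phi'^2$ away from the kinks. The association inequality, applied to $|Z|$, gives $\mathbb EZ^2\phi'(sZ)^2\le\chi(s)$. All these Gaussian means are continuous in $s$, so $\hat\chi\to\chi$ uniformly on $S$ by Dini's theorem. We can therefore fix $N$ and $0<\tau\le\sigma/2$ such that

$$
\gamma^2\hat\chi(s)\le\rho_1^2\quad\text{whenever }|s-s_{t,l}|\le\tau . \tag{8}
$$

By Minkowski's inequality, $|P(s')-P(s)|\le\int_s^{s'}(\mathbb EZ^2\phi'(uZ)^2)^{1/2}du$ for $s<s'$. So $P$ is $(\rho_1/\gamma)$-Lipschitz on each interval in (8).

### Step 2: Uniform estimates on a Gaussian subspace

**Lemma 3.** *Fix $0<\xi<1/2$. Let $\Gamma$ be an $n\times d$ standard Gaussian matrix with $d\le\log^2n$. With probability at least $1-e^{-cn}$, for all $u,w\in\mathbb R^d$ with $|u|\in S$:*

*(a)* $\big||\Gamma w|_n-|w|\big|\le\xi|w|$;

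*(b)* $\big||\phi(\Gamma u)|_n-P(|u|)\big|\le\xi$;

*(c)* $\frac1n\sum_i\psi((\Gamma u)_i)(\Gamma w)_i^2\le(\hat\chi(|u|)+\xi)|w|^2$.

*Let $\delta=n^{-C_0}$ with $C_0\ge5$ fixed, and $\nu=\lceil n/\log^4n\rceil$. With probability at least $1-\exp(-2n/\log^3n)$:*

*(d) whenever $|u|\in S$, at most $\nu$ coordinates of $\Gamma u$ are within $\delta$ of a kink.*

*Proof.* Part (a) is the singular value bound of App. A. On that event, every row of $\Gamma$ has norm at most $2\sqrt n$.

Fix $u$ and a unit vector $w$, and let $G$ be a row of $\Gamma$. The variables $\phi(\langle G,u\rangle)^2$ and $\psi(\langle G,u\rangle)\langle G,w\rangle^2$ have bounded sub-exponential norms. The first has mean $P(|u|)^2$. Splitting $w$ along and across $u$ shows that the second has mean at most $\hat\chi(|u|)$.

Apply Bernstein's inequality, with a smaller constant tolerance, on an $n^{-2}$-net of pairs $(u,w)$. The net has size $\exp(O(\log^3n))$. Under (a), both empirical averages are $O(n^{3/2})$-Lipschitz in $(u,w)$. Since $P$ and $\hat\chi$ are uniformly continuous on $S$, (b) and (c) follow.

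For (d), take a $\delta/(2\sqrt n)$-net of the $u$ with $|u|\in S$, again of size $\exp(O(\log^3n))$. Under (a), a violation yields a net point with $\nu$ coordinates within $2\delta$ of a kink. At a fixed point the coordinates are independent with bounded densities. So this has probability at most $(Cn\delta)^\nu\le\exp(-3n/\log^3n)$, and a union bound finishes the proof. QED

### Step 3: One step of a short run

Consider a run with $O(\log n)$ queries per matrix, with the biases as side information. Let $\Gamma_l$ have as columns the Gaussian vectors of Lemma 1 for $W_l$, those for $U_l$, and $\beta_l/\sigma$. It is a standard Gaussian matrix. Call the run *good in layer $l$* if $\Gamma_l$ satisfies (a)–(c).

In a good layer, let $h$ and $x$ lie in the spans of the queries to $W_l$ and $U_l$. Lemma 1, together with (a) in the Haar case, gives

$$
W_lh+U_lx=\Gamma_lw,\qquad |w|=(1\pm2\xi)\big(a^2|h|_n^2+b^2|x|_n^2\big)^{1/2}. \tag{9}
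$$

Here $1\pm2\xi$ denotes a factor in $[1-2\xi,1+2\xi]$. The vector $w$ is linear in $(h,x)$ and has last coordinate zero. Adding $\beta_l$ changes that coordinate to $\sigma$.

A *configuration* is a tuple $H=(h_l)_{1\le l\le L}$, with norm $\|H\|=\max_l|h_l|_n$. Let $F_t$ be the update of configurations from time $t-1$ to time $t$, using the given input. Put $\omega=\tau/(4\gamma)$. Call $H$ *typical at time $t$* if $\big||h_l|_n-p_{t,l}\big|\le\omega$ for all $l$.

Fix $\xi$ small enough for the inequalities below. Let $H$ be typical at time $t-1$. The following hold in each good layer $l$, provided the vectors involved are queried.

First, by (9), the pre-activation is $z=\Gamma_lu$ with

$$
\big||u|-s_{t,l}\big|\le\gamma\omega+2\xi\gamma(\bar p+\omega)\le\tau/2. \tag{10}
$$

**(F1) Typicality is preserved.** By (b), (10) and the Lipschitz bound on $P$,

$$\big||\phi(z)|_n-p_{t,l}\big|\le\xi+\rho_1\big(\omega+2\xi(\bar p+\omega)\big)\le\omega .$$

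**(F2) Tangent vectors contract.** Let $V=(v_l)$ be a configuration, with $v_0=0$. Let $D$ be diagonal with $D_{ii}^2\le\psi(z_i)$. By (c), (8) and (9),

$$
|D(W_lv_l+U_lv_{l-1})|_n\le(\rho_1^2+\xi\gamma^2)^{1/2}(1+2\xi)\|V\|\le\rho_2\|V\| .
$$

This holds for every $z=\Gamma_lu$ with $\big||u|-s_{t,l}\big|\le\tau$, and for all $v_l,v_{l-1}$ in the respective query spans.

**(F3) Nearby configurations contract.** If $\|H-H'\|\le\omega$, then $|(F_tH-F_tH')_l|_n\le\rho_2\|H-H'\|$.

Indeed, by (9) the two coefficient vectors differ by at most $(1+2\xi)\gamma\omega\le\tau/2$. By (10), their whole segment lies in the range of (F2). Integrate (F2) along it, with $D=\operatorname{diag}\phi'$ and $V=H-H'$.

### Step 4: Reference trajectories

Put $\Lambda=3(a+b)+1$ and $N_0=\lceil(2\omega+\pi(\bar p+\omega))/\omega\rceil$. Choose, in this order:

- $k=\lceil\log n/\log(\rho'/\rho_2)\rceil$, so that $n\rho_2^k\le\rho'^{\,k}\le1/2$;
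- $\delta=n^{-C_0}$, with a constant $C_0\ge5$ such that $k\Lambda^k(K+1)\delta\le\rho_2^k$;
- $\zeta=\delta/(\Lambda n^2)$;
- $k'\ge k$, with $k'=O(\log n)$, such that $N_0\omega\rho_2^{k'}\le\zeta/2$.

All times below are at most $T$. For each $t\geq0$, the *reference trajectory* $X^t$ starts at time $t_*=\max(0,t-k')$ from $h_l=p_{t_*,l}(1,\dots,1)$ and runs until time $t+k$. Write $X^t_j$ for its configuration at time $j$.

We require that $\|W_l\|+\|U_l\|\le\Lambda$ for all $l$. We also require that each run computing an $X^t$ is good and satisfies (d) in every layer. By (F1), every reference trajectory is then typical at all its times. We claim that

$$
\|X^t_{t+k}-X^{t+k}_{t+k}\|\le\zeta/2. \tag{11}
$$

If $t+k\le k'$, the two trajectories coincide. Otherwise, both are typical at time $t+k-k'$. In each layer, join the two vectors by rotating the direction in a plane at constant speed and interpolating the norm linearly. This path stays typical and has speed at most $2\omega+\pi(\bar p+\omega)$. It yields a chain of $N_0+1$ typical configurations at consecutive distances at most $\omega$.

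Computing the chain and advancing it by $k'$ steps is one more run with $O(\log n)$ queries per matrix. We require it to be good in every layer. By (F1) and (F3), its endpoints finish at distance at most $N_0\omega\rho_2^{k'}$. This proves (11).

### Step 5: Contraction for all nearby gates

Consider diagonal matrices $D_{t',l}$ for $t<t'\le t+k$. Call them *close to $X^t$* if each entry $(D_{t',l})_{ii}$ lies in the closed convex hull of $\phi'([z_i-\delta,z_i+\delta])$, where $z$ is the pre-activation of $X^t$ at the site $(t',l)$. Let $\mathcal J_j$ be the linear map on configurations given by the first $j$ steps of

$$
v_{t',l}=D_{t',l}(W_lv_{t'-1,l}+U_lv_{t'-1,l-1}),\qquad v_{t',0}=0 . \tag{12}
$$

Let $E_{l,i}$ be the configuration equal to $e_i$ in layer $l$ and zero elsewhere. We claim that, simultaneously for all close gates and all $j\le k$,

$$
\|\mathcal J_jE_{l,i}\|\le2\rho_2^j\|E_{l,i}\|,\qquad \|\mathcal J_j\|\le n\rho_2^j. \tag{13}
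$$

The gates may depend on the weights in any way, so we reduce to a finite family. Enumerating sparse changes of activation pattern is a device from [8].

Fix $t,l,i$. A solution of (12) started from $E_{l,i}$ stays in layers $l,\dots,l+k$, so at most $k(k+1)$ sites matter. A *pattern* specifies, at each of these sites, at most $\nu$ coordinates and a value in $\delta\mathbb Z\cap[-1,1]$ for each. The number of patterns is at most

$$
(1+3n/\delta)^{\nu k(k+1)}=\exp(O(n/\log n)).
$$

For each fixed pattern, consider the run that computes $X^t$ and solves (12) from $E_{l,i}$, using the gates $\phi'(z)$ overwritten by the pattern. We require all these runs, for all $i$, to be good in layers $l,\dots,l+k$. For given $(t,l)$, this fails with probability at most $e^{-cn/2}$.

Now take any close gates $D$. By (d) and (10), each site has at most $\nu$ coordinates within $\delta$ of a kink. Choose the pattern that overwrites these by the entries of $D$, rounded towards zero. The resulting gates $\tilde D$ satisfy $\tilde D_{ii}^2\le\psi(z_i)$ by (7), and $\|D-\tilde D\|\le(K+1)\delta$.

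Since $X^t$ is typical, (F2) gives $\|\tilde{\mathcal J}_jE_{l,i}\|\le\rho_2^j\|E_{l,i}\|$. Every one-step map has norm at most $\Lambda$, so telescoping gives

$$\|\mathcal J_j-\tilde{\mathcal J}_j\|\le k\Lambda^k(K+1)\delta\le\rho_2^j .$$

This proves the first part of (13).

For the second, expand a configuration in the basis $E_{l,i}$. Each output layer depends on at most $k+1$ input layers, and $\sum_i|v_i|\le\sqrt n\,|v|$. Hence $\|\mathcal J_j\|\le2(k+1)\sqrt n\,\rho_2^j\le n\rho_2^j$.

By Lemma 3 and a union bound, all requirements of Steps 4 and 5 hold with probability at least $1-TL\exp(-n/\log^3n)$. The rest of the proof is deterministic.

### Step 6: The true trajectory follows the references

Let $H_t$ be the true configuration. We show that $\|H_t-X^t_t\|\le\zeta$ for all $t$. For $t\le k'$ the difference is zero, so it suffices to pass from $t$ to $t+k$.

Assume the bound at time $t$. We prove by induction on $j\le k$ that

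$$
\|H_{t+j}-X^t_{t+j}\|\le n\rho_2^j\zeta. \tag{14}
$$

Suppose (14) holds before step $j$. Then, up to step $j$, the two pre-activations differ in each coordinate by at most $\sqrt n\cdot\Lambda n\zeta\le\delta$. The difference of the trajectories solves (12), with gates equal to the difference quotients of $\phi$, or to $\phi'$ where the arguments agree. These gates are close to $X^t$, so (13) gives (14) at step $j$.

At $j=k$, (14) is at most $\zeta/2$. Adding (11) gives the bound at time $t+k$.

### Step 7: The gradient

By Step 6, the true gates $\operatorname{diag}\phi'(z_{t',l})$ are close to $X^t$ on every window $t<t'\le t+k$. Write any $j$ as $j_0+mk$ with $0\le j_0<k$. Apply the first part of (13) to the first $j_0$ steps, and the second to each following block. Every column of $\partial h_{t+j,l'}/\partial h_{t,l}$ then has norm at most

$$2\rho_2^{j_0}(n\rho_2^k)^m\le2\rho'^{\,j}.$$

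The immediate derivative of $h_{t,l}$ with respect to $(W_l)_{ii'}$ is $\phi'(z_{t,l,i})\,h_{t-1,l,i'}\,e_i$. It needs at least $L-l$ steps to reach layer $L$. Summing over the number of steps,

$$
|\Delta(W_l)_{ii'}|\le\frac{2\eta c_o\,\rho'^{\,L-l}}{1-\rho'}\cdot\frac1T\sum_{t=1}^T|h_{t-1,l,i'}| .
$$

Square, apply Jensen's inequality in $t$, and average over $i,i'$. Since $|h_{t,l}|_n\le\bar p+\omega+\zeta$, this gives the stated bound for $W_l$. For $U_l$ and $\beta_l$, replace $h_{t-1,l,i'}$ by $h_{t-1,l-1,i'}$ and by $1$. This proves Theorem 2. QED

## D. Proving that the threshold is sharp

*Proof of Proposition 1.* Let $J_j=\partial h_{t+j,L}/\partial h_{t,1}$, which does not depend on $t$. The gradient with respect to $\beta_1$ is $\sum_{j<T}(1-j/T)J_j^{\top}e_1$.

We have $J_j=0$ for $j<L-1$. Otherwise, counting paths gives $\|J_j\|\le\binom j{L-1}r^{j-L+1}b^{L-1}$. Hence $\sum_jj\|J_j\|\le Lb^{L-1}/(1-r)^{L+1}\le C^L$. The gradient is therefore within $C^L/T$ of

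$$
\Phi=\sum_{j\ge0}J_j^\top e_1=Q_1^{\top}U_2^{\top}Q_2^{\top}\cdots U_L^{\top}Q_L^{\top}e_1,\qquad Q_l=\big((1-\lambda)I-W_l\big)^{-1}.
$$

For $L\ge2$, the symmetry $U_2\mapsto-U_2$ gives $\mathbb E\Phi=0$.

For a fixed unit vector $x$, the law of $|Q_l^\top x|^2$ does not depend on $x$. So $|\Phi|^2$ has the law of $b^{2(L-1)}Y_1\cdots Y_L$, where the $Y_l$ are independent copies of $Y=|Q_1e_1|^2$. This gives the formula for the variance, with $\kappa_n=b^2\,\mathbb EY$.

With $\alpha=a/(1-\lambda)<1$, the Neumann series yields

$$
Y=\frac{1+2\sum_{j\ge1}\alpha^j\langle O_1^je_1,e_1\rangle}{(1-\lambda)^2-a^2}.
$$

The unit vector $O_1^je_1$ is the last answer of a run with $j$ queries. By (3), $\mathbb E\langle O_1^je_1,e_1\rangle^2\le j/n$. Hence $b^2Y\to\kappa_\infty$ in $L^2$, and $\kappa_n\to\kappa_\infty$.

Finally, $(1-\lambda+a)^{-2}\le Y\le(1-r)^{-2}$, so $\mathbb E\log(b^2Y)\to\log\kappa_\infty$. If $\kappa_\infty>1$, Hoeffding's inequality for the bounded i.i.d. variables $\log(b^2Y_l)$ gives $|\Phi|\ge e^{cL}+1$ with probability at least $1-e^{-cL}$, for some $c>0$ and all large $n$ and $L$. For $T\ge C^L$, the gradient is within $1$ of $\Phi$. QED
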